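# Polynomial Time Estimation of Location and Dispersion for Log-Concave Data with Any Fixed Outlier Proportion Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimator of multivariate location and dispersion should be affine equivariant, have bias that does not grow with the dimension $p$, and be computable in polynomial time. With nearly 50% outliers, such bias bounds have been reached in polynomial time only for affine images of the normal and similar rotation invariant distributions. For each fixed outlier proportion $\gamma<1/2$, this paper gives an estimator that has all three properties for every log-concave distribution, with high probability once the sample size exceeds a power of $p$ that depends on $\gamma$. On clean data it equals the classical estimator with probability tending to one. The bias bound extends to elliptically contoured distributions with nonincreasing generator, with constants depending on the spread of the radius. It also extends to fixed $\gamma\in[1/2,1)$ if a list of at most $1/(1-\gamma)$ estimates is allowed. The main step is a sum of squares certificate, of degree free of $p$, that a log-concave distribution has little mass near any hyperplane. The constants are not explicit, and the estimator is not proposed for routine use.

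KEY WORDS: anti-concentration, breakdown, outliers, stochastic localization, sum of squares.

## 1. INTRODUCTION

How many outliers can a computable estimator withstand when the clean data are not normal? Must it give up affine equivariance? This paper shows that for log-concave data and polynomially large samples, every fixed proportion below one half can be handled in polynomial time by an affine equivariant estimator.

Let $x_1,\dots,x_n$ be the clean cases, which are iid $p\times1$ vectors with location $\mu$ and positive definite dispersion $\Sigma$. Some cases are replaced by arbitrary vectors that may depend on the whole sample, and the result $y_1,\dots,y_n$ is observed. The *classical estimator* is the sample mean and covariance matrix, here with divisor $n$. For a vector $T$ and a positive definite matrix $C$, the squared Mahalanobis distance of $y$ is
$$D^2(y;T,C)=(y-T)^TC^{-1}(y-T).$$
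Call $(T,C)$ *$B$-accurate* if
$$D(T;\mu,\Sigma)\le B\quad\text{and}\quad B^{-2}\Sigma\preceq C\preceq B^2\Sigma, \tag{1}$$
where $\preceq$ is the positive semidefinite order. An estimator avoids breakdown if (1) holds with some finite $B$, which may depend on the clean data. We ask for a $B$ that is free of $p$ and $\Sigma$, since then robust distances are comparable to population distances.

A distribution is *log-concave* if it has a density $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. It is *isotropic* if it has mean $0$ and covariance $I_p$. The log-concave class contains the normal and skew normal distributions, the uniform distribution on any convex body, and products of exponential, logistic or Laplace distributions. It is closed under nonsingular affine maps and convolution.

Olive and Hawkins (2010) stress that the estimators backed by theory are not the ones that get computed. Exact computation of the minimum covariance determinant estimator is infeasible for large $p$ (Bernholt and Fischer 2004), and the Stahel–Donoho estimator requires a search over all projections. Their FCH estimator is fast and $\sqrt n$ consistent for a large class of elliptically contoured distributions. Its protection against breakdown comes from a Euclidean median ball, so it is not affine equivariant, and they note the danger of outliers inside that ball. For arbitrary data, even finding a subspace that holds a given share of the cases is hard under the small set expansion hypothesis (Hardt and Moitra 2013). Some assumption on the clean data is therefore natural.

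Polynomial time methods for a *small* outlier proportion begin with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Kothari, Steinhardt and Steurer (2018) need only sum of squares certificates for moments. Diakonikolas et al. (2025) supply these for subgaussian distributions, and Storozhenko (2026) for log-concave distributions. Novikov (2025) treats elliptical distributions, again with a small proportion.

For a *large* proportion, Diakonikolas et al. (2023) obtain a relative Frobenius bound, which still allows $C$ to be arbitrarily too large in a few directions. The methods that give (1) need a certificate of *anti-concentration*, showing that few clean cases lie near any hyperplane. Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) introduced these certificates, and Ivkov and Kothari (2022) used them to estimate location and dispersion. Certificates of constant degree were known for rotation invariant distributions and their affine images. Bakshi et al. (2024) reached anti-concentrated bounded product distributions and uniform distributions on $\ell_q$ balls, but in quasi-polynomial time. To our knowledge the general log-concave case was open.

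Section 2 gives a constant degree certificate for all log-concave distributions. Section 3 builds the estimator. Section 4 treats heavy tails and outlier detection. Proofs are in the Appendix.

## 2. THEORY FOR RELAXED PROJECTIONS

The search over all projections will be replaced by a convex search over linear functionals. This section shows that log-concave data behave well over the larger set.

For polynomials $f$ and $g$ in a vector variable $\theta$, write $f\trianglelefteq g$ if $g-f$ is a sum of squares of polynomials. A linear functional $\Lambda$ on the polynomials of degree at most $2k$ is *positive* if $\Lambda(h^2)\ge0$ whenever $\deg h\le k$. It is *$M$-bounded of degree $2k$* if it is positive, $\Lambda(1)=1$, and
$$\Lambda(\|\theta\|^{2j})\le M^j\qquad(j=1,\dots,k).$$
Evaluation at a point with $\|\theta\|^2\le M$ is an example, as is any average of such evaluations. In general there are other examples, but the whole set is described by semidefinite constraints of polynomial size.

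The first theorem is a tool and is not new. Dimension free moment certificates for log-concave distributions are due to Storozhenko (2026). A proof is included because its intermediate steps are needed below. No novelty is claimed for that proof, which uses a calculation of Klartag (2014) and the stochastic localization of Eldan (2013).

**Theorem 1.** Let $z$ be log-concave with mean $0$ and covariance $A$. As polynomials in $u$,

i) $E(u^Tz)^4\trianglelefteq18\,(u^TAu)^2$;

ii) $E(u^Tz)^{2j}\trianglelefteq(K_0j)^{2j}(u^TAu)^j$ for all $j\ge1$, where $K_0\ge1$ is an absolute constant.

Bounded kurtosis shows that a thin slab cannot hold *nearly all* of the mass, which suffices for a small outlier proportion. We need to show that it holds *almost none*. The idea is to reveal the random vector gradually, in such a way that every conditional distribution is still log-concave. An atom of a projection would eventually, with positive probability, acquire conditional probability near one. Bounded kurtosis forbids this unless the conditional variance has reached zero. The next theorem makes the argument precise using only polynomial inequalities between conditional moments.

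**Theorem 2.** For all $M,K_1>0$ there is a function $\omega$ with $\omega(\rho)\to0$ as $\rho\downarrow0$ and the following property. Let $\xi$ be a random variable with finite fourth moment, and let $(\mathcal G_t)$ be a filtration indexed by the nonnegative rationals. Put $a_t=E(\xi\mid\mathcal G_t)$ and $s_t=\operatorname{Var}(\xi\mid\mathcal G_t)$. Suppose that for all rational $t\ge0$ and $0<h\le1$,

a) $s_0\le M$ and $Es_t\le Me^{-t}$;

b) $E[(\xi-a_t)^4\mid\mathcal G_t]\le18s_t^2$;

c) $E[(e^hs_{t+h}-s_t)^4\mid\mathcal G_t]\le K_1h^2s_t^4$.

Then $E[s_0\,I(|\xi|\le\rho)]\le\omega(\rho)$ for all $\rho>0$.

For projections of log-concave vectors, b) and c) hold as sums of squares. They therefore survive the relaxation, and this gives the certificate. Here $\theta=(u,c)\in\mathbb R^p\times\mathbb R$.

**Theorem 3.** For all $M\ge1$ and $\eta>0$ there are a number $\rho\in(0,1]$, a univariate polynomial $q$, and an integer $k$ with $2k\ge\deg q+2$ such that the following holds. The polynomial $q$ is a square, $q\ge1$ on $[-\rho,\rho]$, and
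$$\Lambda\big(\|u\|^2\,E\,q(u^Tz-c)\big)\le\eta \tag{2}$$
for every $p$, every isotropic log-concave $z$ in $\mathbb R^p$, and every $M$-bounded $\Lambda$ of degree $2k$.

If $\Lambda$ is evaluation at $(u,c)$ with $\|u\|=1$, then (2) gives the familiar bound $P(|u^Tz-c|\le\rho)\le\eta$. The content of the theorem is that (2) holds for every $\Lambda$, at a degree that depends on neither $p$ nor the distribution. We do not claim that $\rho$ can be taken proportional to $\eta$, as it can for normal data.

## 3. A POLYNOMIAL TIME ROBUST ESTIMATOR

This section defines the estimator and shows that it satisfies (1). The following assumption with $K=1$ gives exactly the log-concave distributions.

**Assumption (L1):** The $x_i$ are iid copies of $\mu+R\,\Sigma^{1/2}z$, where $z$ is isotropic and log-concave, $R$ is independent of $z$, and $1\le R\le K$.

Let $\alpha$ be a lower bound for the proportion of cases that were not replaced. The algorithm has tuning constants $\beta,\epsilon,\lambda,r,M_0,\rho$ and $k$. They depend only on $\alpha$ and $K$ and are specified in the Appendix.

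The algorithm works with weights $w\in[0,1]^n$. The *weight* of a set $S$ of cases is $w(S)=n^{-1}\sum_{i\in S}w_i$. For positive semidefinite $W$, put $\|y\|_W^2=y^TWy$, and call a ball in this seminorm a *$W$-ball*. Start with all $w_i=1$, and process each weight vector as follows.

*Step 1.* Discard $w$ if its total weight is below $\beta$. Compute the weighted mean $T$ and weighted covariance matrix $C$, with divisor $\sum w_i$, and discard $w$ if $C$ is singular. For Steps 2 to 4, change coordinates so that $T=0$ and $C=I_p$. Let $\mathcal I=\{i:\|y_i\|\le n\}$.

*Step 2.* Consider functionals $\Lambda$ and $\Lambda_i$, $i\in\mathcal I$, of degree $2k$ in $\theta=(v,c)$. Require that $\Lambda$ be $M_0$-bounded, that $\Lambda_i$ and $\Lambda-\Lambda_i$ be positive, and that
$$\Lambda_i\big([\rho^2-(v^Ty_i-c)^2]h^2\big)\ge0\quad\text{whenever }\deg h\le k-1. \tag{3}$$
Put $\pi_i=\Lambda_i(\|v\|^2)$. Find a feasible point that minimizes $n^{-1}\sum_{i\in\mathcal I}w_i(\beta-\pi_i)^2$ to within $\beta^4/16$. The *candidates* are the matrices $W_i=\Lambda_i(vv^T)/\pi_i$ with $\pi_i>0$. They are positive semidefinite with trace one.

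*Step 3.* Look for a candidate $W$ and a case $y_l$ such that the $W$-ball of radius $r$ about $y_l$ has weight at least $\beta$. If there is none, return $(T,C)$ in the original coordinates and finish with this weight vector.

*Step 4.* Otherwise let $d_i=\|y_i-y_l\|_W$. Choose an integer $0\le j<\lceil1/\epsilon\rceil$ such that $\{i:\lambda^jr<d_i\le\lambda^{j+1}r\}$ has weight at most $\epsilon$. Call case $i$ *inner* if $d_i\le\lambda^{j+1}r$ and *outer* otherwise.

- If the outer cases have weight at least $\beta$, *split*: process separately the restrictions of $w$ to the inner and to the outer cases.
- If not, *filter*: multiply each positive $w_i$ by $1-d_i^2/\max\{d_m^2:w_m>0\}$, and process the new weights.

Step 2 is a relaxed search for a random thin slab, with $\Lambda_i$ describing the event that the slab covers case $i$. The quadratic objective is a form of the minimum norm device of Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Filtering and splitting follow Diakonikolas, Kane and Stewart (2018) and Diakonikolas et al. (2023). Ivkov and Kothari (2022) also alternate a relaxation with pruning.

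To make all choices affine invariant, first map the earliest $p+1$ affinely independent cases to $0$ and the coordinate vectors. Then run a deterministic version of the algorithm and map the output back. If there are no such cases, or no pair is returned, report the classical estimator. Running time counts arithmetic operations, comparisons and square roots.

**Theorem 4.** Fix $\alpha\in(0,1]$ and $K\ge1$. The tuning constants, and constants $B$ and $d$, can be chosen to depend only on $\alpha$ and $K$ so that the following holds. The algorithm is affine equivariant and returns at most $\lfloor1/\alpha\rfloor$ pairs. For $n\ge(p+1)^d$ it uses $n^{O(1)}$ operations, with an absolute exponent.

Under (L1), with probability at least $1-(p+1)^d/n$, the following statements hold simultaneously for all data sets having $y_i=x_i$ for at least $\alpha n$ indices.

i) One of the returned pairs is $B$-accurate.

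ii) If $\alpha>1/2$ and the covariance matrix of the $y_i$ is $\preceq2K^2\Sigma$, then the classical estimator is returned. The covariance condition holds when no case is replaced.

Taking $\alpha=1-\gamma$ with $\gamma<1/2$ gives a single estimate. With the stated probability, its breakdown value at the clean sample exceeds $\gamma$, and its bias is bounded independently of $p$ and $\Sigma$. For $\alpha\le1/2$ the list cannot be shortened, because the data may consist of $\lfloor1/\alpha\rfloor$ distant clusters of equal size.

## 4. OUTLIER RESISTANCE

Cases with an extreme value of $R$ can be counted as outliers, so no moments of $R$ are needed. Part ii) below concerns the criterion in the simulations of Olive and Hawkins (2010), that every outlier should receive a larger distance than every clean case.

**Theorem 5.** Let $0\le\gamma<1/2$ and $\delta=1/2-\gamma$. Assume (L1), except that $R>0$ need only satisfy $P(1\le R\le K)\ge1-\delta/4$. Let $(T,C)$, $B$ and $d$ be given by Theorem 4 with $\alpha=(1+\delta)/2$. With probability at least $1-(p+1)^d/n-e^{-n\delta^2/8}$, statements i) and ii) hold for every replacement of at most $\gamma n$ cases.

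i) $(T,C)$ is $B$-accurate.

ii) Let $D_0$ be the largest value of $D(x_i;\mu,\Sigma)$ among the cases not replaced. Every outlier $y$ with $D(y;\mu,\Sigma)>B^2(D_0+B)+B$ has a larger distance $D(y;T,C)$ than all of those cases.

iii) Suppose also that $ER^2\le K^2$, that $p$ and the distribution are fixed, and that there are no outliers. Then $(T,C)$ equals the classical estimator with probability tending to one. Hence it is a $\sqrt n$ consistent estimator of $(\mu,E(R^2)\Sigma)$ if $ER^4<\infty$.

Any positive $R$ meets the probability condition after rescaling $\Sigma$ and choosing $K$ large. An elliptically contoured density with nonincreasing generator is a mixture of uniform densities on concentric ellipsoids, so all such distributions are covered. For the multivariate $t$ distribution with fixed degrees of freedom, including the Cauchy, take $z$ normal. Then $K$ is free of $p$.

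**Example 1.** Let $\Sigma=I_p-(1-\tau^2)vv^T$ with $\|v\|=1$, and place 45% of the cases at $\mu+v$. For large $p$ these outliers are far closer to $\mu$ in Euclidean distance than typical clean cases, so a Euclidean ball does not screen them out. Their population distance is $1/\tau$. For log-concave clean data and $n$ large compared with $(p+1)^d$, Theorem 5 gives complete separation with high probability once $1/\tau$ exceeds a constant multiple of $D_0+1$.

**Example 2.** Let the last variable be a response and the others predictors, with covariance matrix $\Sigma_1$, and take $R=1$. For a slope vector $b$, write $\Sigma[b]$ and $C[b]$ for the two quadratic forms evaluated at $(-b^T,1)^T$. Let $b_0$ and $\hat b$ be their minimizers, and let $\sigma^2=\Sigma[b_0]$ be the error variance. If (1) holds, then $\Sigma[\hat b]\le B^2C[\hat b]\le B^2C[b_0]\le B^4\sigma^2$. Hence $(\hat b-b_0)^T\Sigma_1(\hat b-b_0)\le B^4\sigma^2$. The error of the plug in slope is thus a bounded multiple of $\sigma$, even with high leverage outliers.

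## 5. CONCLUDING REMARKS

Neither normality nor symmetry is needed to combine polynomial time, affine equivariance and resistance to any fixed outlier proportion below one half. Log-concavity suffices, and on clean data there is no asymptotic loss relative to the classical estimator.

The result does not give a practical estimator in the sense of Olive and Hawkins (2010). The degree $k$ comes from a compactness argument, and no useful values of $d$ or $B$ are obtained. Statistical query lower bounds suggest that $d$ must grow as $\alpha\to0$, even for normal data. See the discussion in Ivkov and Kothari (2022). The estimator depends on the chosen $\gamma$, and its bias under contamination is bounded but need not be small. The breakdown statement holds with high probability over the clean sample, not for every data set in general position.

## APPENDIX

The sums of squares of degree at most $2k$ form a closed convex cone (Laurent 2009). Hence $\trianglelefteq$ is preserved by limits, integrals and conditional expectations. Moreover $f\trianglelefteq g$ if and only if $\Lambda(f)\le\Lambda(g)$ for all positive $\Lambda$. The relation is also preserved under multiplication by a sum of squares.

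If $X$ and $Y$ are sums of squares, then
$$jX^{j-1}Y\trianglelefteq(j-1)X^j+Y^j, \tag{4}$$
since the difference is $(X-Y)^2\sum_{l=0}^{j-2}(l+1)X^lY^{j-2-l}$. For a random sum of squares $Y$, taking $X=EY$ gives
$$(EY)^j\trianglelefteq EY^j. \tag{5}$$
In particular $(f+g)^{2j}\trianglelefteq4^j(f^{2j}+g^{2j})/2$ for all polynomials $f$ and $g$.

**Proof of Theorem 1.** i) Convolving with a small normal, restricting to a large ball and recentering changes the moments arbitrarily little. So assume that $z$ has density $e^{-V}$ on an open ball, with $V$ and its derivatives of all orders bounded there.

We use the following result on moment measures (Klartag 2014, Theorem 1 and the discussion preceding it). Under these conditions there is a smooth convex $\varphi$ on $\mathbb R^p$ such that $e^{-\varphi}$ is a probability density, $\nabla\varphi$ is a diffeomorphism carrying it to the law of $z$, and $H=\nabla^2\varphi$ is bounded. Thus
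$$\log\det H=V(\nabla\varphi)-\varphi. \tag{6}$$
In this part, $E$ is expectation under $e^{-\varphi}$. Define
$$\Gamma(f,g)=\nabla f^TH^{-1}\nabla g,\qquad \mathcal Df=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla V(\nabla\varphi)^T\nabla f,$$
and $\Gamma(f)=\Gamma(f,f)$. Differentiating (6) once shows that $\mathcal Df=e^{\varphi}\operatorname{div}(e^{-\varphi}H^{-1}\nabla f)$. So $E[g\,\mathcal Df]=-E\Gamma(f,g)$ for smooth compactly supported $g$.

Now let $g=u^THu$ and $G=H^{-1/2}(\partial_uH)H^{-1/2}$, which is linear in $u$. Differentiating (6) twice in direction $u$ gives
$$\mathcal Dg+g=\|G\|_F^2+(Hu)^T\nabla^2V(\nabla\varphi)(Hu),$$
where $\|\cdot\|_F$ is the Frobenius norm. Also $\Gamma(g)=\|GH^{1/2}u\|^2\trianglelefteq g\|G\|_F^2$, by Lagrange's identity applied to each row of $G$. Since $V$ is convex,
$$\Gamma(g)\trianglelefteq g\,\mathcal Dg+g^2. \tag{7}$$

Let $\psi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, with $|\psi'|\le2$. Then $\chi=\psi(\varphi/N)$ has compact support. Because $\mathcal D\varphi=p-\nabla V(\nabla\varphi)^T\nabla\varphi$ is bounded,
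$$E\Gamma(\chi)\le-\tfrac2N E\Gamma(\chi,\varphi)=\tfrac2NE[\chi\,\mathcal D\varphi]\to0\quad\text{as }N\to\infty.$$
Multiply (7) by $\chi^2$ and integrate by parts. For $0<\epsilon<1$ we have $-2\chi g\Gamma(\chi,g)\trianglelefteq\epsilon\chi^2\Gamma(g)+\epsilon^{-1}g^2\Gamma(\chi)$, and therefore
$$(2-\epsilon)E[\chi^2\Gamma(g)]\trianglelefteq E[\chi^2g^2]+\epsilon^{-1}E[g^2\Gamma(\chi)].$$
Apply a positive $\Lambda$. Let $N\to\infty$, using Fatou's lemma and the boundedness of $H$, and then let $\epsilon\to0$. This gives $E\Lambda(\Gamma(g))\le\frac12E\Lambda(g^2)$. Taking point evaluations and polarizing shows that $E\Gamma(H_{ij})<\infty$. Hence $E\Gamma(g)$ is a polynomial in $u$, and $E\Gamma(g)\trianglelefteq\frac12Eg^2$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}f\le E\Gamma(f)$. Thus $E\Gamma(\operatorname{tr}SH)-\operatorname{Var}(\operatorname{tr}SH)$ is a nonnegative quadratic form in the symmetric matrix $S$, and so is a sum of squares of linear forms. Taking $S=uu^T$ gives $\operatorname{Var}g\trianglelefteq E\Gamma(g)$. Therefore $Eg^2\trianglelefteq2(Eg)^2$.

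Finally, $\ell=u^T\nabla\varphi$ has the law of $u^Tz$. Ordinary integration by parts gives $Eg=E\ell^2=u^TAu$ and $E\ell^4=3E[\ell^2g]$. So $9Eg^2-E\ell^4=E(\ell^2-3g)^2$, and i) follows.

ii) By approximation and a linear change of variables, assume that the law $P$ of $z$ is isotropic with compact support. Eldan (2013, Section 2) constructs random probability measures $P_t=F_tP$, $t\ge0$, adapted to the filtration $(\mathcal F_t)$ of a Brownian motion $b_t$. They have means $m_t$ and nonsingular covariance matrices $A_t$, and
$$F_0=1,\qquad dF_t(x)=F_t(x)(x-m_t)^TA_t^{-1/2}db_t.$$
By Itô's formula, $\log F_t(x)$ is an affine function minus $x^TQ_tx/2$, where $Q_t=\int_0^tA_\tau^{-1}d\tau$. So $P_t$ is log-concave. Also $dm_t=A_t^{1/2}db_t$, and $s_t=u^TA_tu$ satisfies
$$ds_t=-s_t\,dt+N_t^Tdb_t,\qquad N_t=\int[u^T(x-m_t)]^2A_t^{-1/2}(x-m_t)\,dP_t(x).$$
These polynomials in $u$ have bounded coefficients, so the stochastic integrals below are martingales. In particular $EA_t=e^{-t}I_p$. For Lipschitz $f$, the martingale $\int f\,dP_t$ therefore converges to $f(\lim m_t)$. We may thus take $z=\lim m_t$, and then $P_t$ is the conditional law of $z$ given $\mathcal F_t$. Write $E_t$ for this conditional expectation.

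With $\zeta_t=u^T(z-m_t)$, we have
$$E_t\zeta_t^4-\|N_t\|^2=E_t\big[\zeta_t^2-N_t^TA_t^{-1/2}(z-m_t)\big]^2.$$
So part i) applied to $P_t$ gives
$$\|N_t\|^2\trianglelefteq E_t\zeta_t^4\trianglelefteq18s_t^2. \tag{8}$$
Thus $\tilde s_t=e^ts_t$ is a martingale whose quadratic variation has rate $\trianglelefteq18\tilde s_t^2$. The drift of $\tilde s_t^{\,j}$ is then $\trianglelefteq9j(j-1)\tilde s_t^{\,j}$, so
$$E_t\tilde s_{t+h}^{\,j}\trianglelefteq e^{9j(j-1)h}\tilde s_t^{\,j}. \tag{9}$$

Fix $t=1/j$. By (9), $Es_\tau^j\trianglelefteq e^{9j}\|u\|^{2j}$ for $\tau\le t$. The drift of $(u^Tm_\tau)^{2j}$ is $j(2j-1)(u^Tm_\tau)^{2j-2}s_\tau$. By (4) this is $\trianglelefteq2j^2(u^Tm_\tau)^{2j}+2js_\tau^j$. The integrating factor $e^{-2j^2\tau}$ gives
$$E(u^Tm_t)^{2j}\trianglelefteq2e^{11j}\|u\|^{2j}.$$

Hargé (2004) proves that if a law has a log-concave density with respect to $N_p(0,Q^{-1})$, then after centering it gives each convex function an expectation no larger than $N_p(0,Q^{-1})$ does. For positive $\Lambda$, the function $x\mapsto\Lambda((u^Tx)^{2j})$ has a positive semidefinite Hessian. Hence
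$$E_t\zeta_t^{2j}\trianglelefteq(2j)^j(u^TQ_t^{-1}u)^j.$$
Convexity of matrix inversion gives $Q_t^{-1}\preceq t^{-2}\int_0^tA_\tau d\tau$. By (5), it follows that $E\zeta_t^{2j}\trianglelefteq(2j^2)^je^{9j}\|u\|^{2j}$. Since $u^Tz=u^Tm_t+\zeta_t$, part ii) follows. ∎

**Proof of Theorem 2.** For an event $S$ put $\nu(S)=E[s_0I(S)]\le MP(S)$. Let $\omega(\rho)\le M$ be the supremum of $\nu(|\xi|\le\rho)$ over all systems satisfying a) to c). It is nondecreasing in $\rho$. Fix $0<\delta\le\rho/4$ and integers $N\ge t\ge1$.

By b), $E(\xi^4\mid\mathcal G_t)\le8(a_t^4+18s_t^2)\le144(a_t^2+s_t)^2$. On the event $\{s_t\ge4\delta^2\}$, the Paley–Zygmund inequality for $\xi^2$ therefore gives
$$P(|\xi|>\delta\mid\mathcal G_t)\ge(3/4)^2/144=1/256.$$
Since $s_0$ is $\mathcal G_t$ measurable,
$$\begin{aligned}\nu(|\xi|\le\delta)&\le\tfrac{255}{256}\nu(|a_t|\le\rho/2)+\nu(|\xi-a_t|>\rho/4)+\nu(s_t<4\delta^2)\\&\le\tfrac{255}{256}\omega(\rho)+2\nu(|\xi-a_t|>\rho/4)+\nu(s_t<4\delta^2).\end{aligned}$$
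By a) and Chebyshev's inequality, the middle term is at most $32M^2e^{-t}/\rho^2$.

For the last term, divide $[0,t]$ into $N$ steps of length $h=t/N$. By c), the probability that $e^hs_{\tau+h}<s_\tau/2$ in a given step is at most $16K_1h^2$. So $s_t\ge2^{-N}e^{-t}s_0$ outside an event of probability at most $16K_1t^2/N$. Consequently
$$\omega(\delta)\le\tfrac{255}{256}\omega(\rho)+\frac{32M^2e^{-t}}{\rho^2}+\frac{16MK_1t^2}{N}+2^{N+2}e^t\delta^2.$$
Let $\delta\to0$, then $N\to\infty$, then $t\to\infty$, and then $\rho\to0$. This gives $\omega(0+)\le\frac{255}{256}\omega(0+)$, so $\omega(0+)=0$. ∎

**Proof of Theorem 3.** *Polynomial inequalities.* Let $z$ have compact support, and use the process from the proof of Theorem 1. Put
$$\xi=u^Tz-c,\qquad a_t=u^Tm_t-c,\qquad s_t=u^TA_tu. \tag{10}$$
Fix $t$ and $0<h\le1$, and let $X_\tau=\tilde s_\tau-\tilde s_t$ for $t\le\tau\le t+h$. By (8), the drift of $X_\tau^4$ is
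$$\trianglelefteq108X_\tau^2\tilde s_\tau^2\trianglelefteq X_\tau^4/h+54^2h\,\tilde s_\tau^4.$$
Use the integrating factor $e^{-(\tau-t)/h}$ and (9) with $j=4$. With $K_1=54^2e^{109}$, this gives
$$E_t(e^hs_{t+h}-s_t)^4\trianglelefteq K_1h^2s_t^4. \tag{11}$$
Since $a_t^2+s_t=E_t\xi^2$, (5) shows that $Ea_t^{2j}$ and $Es_t^j$ are both $\trianglelefteq E\xi^{2j}$. Put $K_2=2K_0\sqrt M$. For $M$-bounded $\Lambda$ of degree $2k$, Theorem 1 ii) yields
$$\Lambda(E\xi^{2j}),\ \Lambda(Ea_t^{2j}),\ \Lambda(Es_t^j)\ \le\ (K_2j)^{2j}\qquad(1\le j\le k). \tag{12}$$

*Choice of $\rho$ and $q$.* Let $\kappa_0=1/(eK_2)$. A random variable $X$ with $EX^{2j}\le(K_2j)^{2j}$ for all $j\ge1$ satisfies $Ee^{\kappa_0|X|}\le2E\cosh(\kappa_0X)\le3$. Choose $\rho\le1$ with $8\omega(2\rho)<\eta/2$, where $\omega$ is from Theorem 2. Let $f$ be continuous with $I(|x|\le\rho)\le f(x)\le I(|x|\le2\rho)$.

By Bernstein's weighted approximation theorem (see Lubinsky 2007), for every $\epsilon>0$ there is a polynomial $q_0$ with $|q_0(x)-2f(x)|\le\epsilon e^{\kappa_0|x|/2}$ on $\mathbb R$. Take $\epsilon$ with $\epsilon e^{\kappa_0/2}\le1$ and $6M\epsilon^2<\eta/2$, and let $q=q_0^2$. Then $q\ge1$ on $[-\rho,\rho]$, and
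$$q(x)\le8I(|x|\le2\rho)+2\epsilon^2e^{\kappa_0|x|}. \tag{13}$$

Suppose that no $k$ works for this $q$. Then for every large $k$ there are a dimension, a vector $z$ and a functional $\Lambda_k$ violating (2). The violation is strict and involves finitely many moments, so each $z$ may be taken to have compact support.

*Passage to a limit.* Consider polynomials in countably many formal variables $\xi$, $a_t$ and $\sigma_t$, with $t\ge0$ rational. Define a linear functional $\mathcal L_k$ on those of degree at most $2k$ as follows. A monomial containing an odd power of some $\sigma_t$ is sent to 0. In any other monomial, replace each $\sigma_t^2$ by $s_t$, substitute (10), and apply $\Lambda_kE$.

Every polynomial $g$ can be written as $\sum_Sg_S\prod_{\tau\in S}\sigma_\tau$, where $S$ runs over finite sets of times and each $g_S$ is even in every $\sigma_\tau$. If $F$ is also even in every $\sigma_\tau$, then for large $k$,
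$$\mathcal L_k(Fg^2)=\sum_S\Lambda_kE\Big[Fg_S^2\prod_{\tau\in S}s_\tau\Big]. \tag{14}$$
Each $s_\tau$ is a sum of squares, so taking $F=1$ shows that $\mathcal L_k$ is positive. By (12) and repeated use of the Cauchy–Schwarz inequality, the values of $\mathcal L_k$ on a fixed monomial stay bounded as $k\to\infty$. A subsequence therefore converges to a positive functional $\mathcal L$ on all polynomials. It satisfies $\mathcal L(1)=1$ and $\mathcal L(X^{2j})\le(K_2j)^{2j}$ for each variable $X$.

Nussbaum's (1965) theorem states that a positive functional on the polynomials in finitely many variables is integration against a unique measure, provided $\sum_j\mathcal L(X^{2j})^{-1/(2j)}=\infty$ for each variable $X$. See Schmüdgen (2017, ch. 14). The condition holds here, and uniqueness makes the resulting measures consistent. By Kolmogorov's extension theorem, $\mathcal L$ is the expectation for actual random variables $\xi$, $a_t$ and $\sigma_t$. Put $s_t=\sigma_t^2$, and let $\mathcal G_t$ be generated by the $a_\tau$ and $\sigma_\tau$ with $\tau\le t$. These variables have exponential moments, so the polynomials in them are dense in $L^4(\mathcal G_t)$.

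*The limit satisfies Theorem 2.* Let $F$ be a polynomial in $\xi$, the $a_\tau$ and the $s_\tau$. Suppose that $0\trianglelefteq E_tF$ after the substitution (10), for every $k$. If $g$ involves only the $a_\tau$ and $\sigma_\tau$ with $\tau\le t$, we may condition on $\mathcal F_t$ inside (14). This gives $\mathcal L(Fg^2)\ge0$. Letting $g$ tend in $L^4$ to the indicator of an event in $\mathcal G_t$ shows that $E(F\mid\mathcal G_t)\ge0$ for the limit variables.

Apply this to $F=\pm(\xi-a_t)$ and $F=\pm[(\xi-a_t)^2-s_t]$. It shows that $a_t$ and $s_t$ are the conditional mean and variance of $\xi$. Applied to (8) and (11), it gives b) and c). Finally $Es_0^j\le M^j$ for all $j$ and $Es_t=e^{-t}Es_0$, which gives a).

By Theorem 2 and (13),
$$\mathcal L(s_0q(\xi))\le8\omega(2\rho)+6M\epsilon^2<\eta.$$
But $\mathcal L_k(s_0q(\xi))$ is the left side of (2), which exceeds $\eta$ for every $k$. This contradiction proves the theorem. ∎

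**Proof of Theorem 4.** *Constants.* Let $J=\lfloor1/\alpha\rfloor$. Choose $\beta\in(1/(J+1),\alpha)$, and put
$$\epsilon=\frac{\alpha-\beta}{2J+1},\qquad N=\lceil1/\epsilon\rceil,\qquad L=K\sqrt{2/\epsilon},\qquad c_0=1+K\sqrt{48/\epsilon}.$$
Let $\rho'$ and $q'$ be given by Theorem 3 for $M'=1+c_0^2$ and $\eta'=\epsilon/48$. Put
$$\kappa=\rho'/8,\quad\lambda=1+2L/\kappa,\quad r=\sqrt{\epsilon\beta}\,\lambda^{-N-1},\quad B_0=\lambda/\sqrt\beta,\quad M_0=1+B_0^2.$$
Let $\rho$, $q$ and $k$ be given by Theorem 3 for $M=2M_0^2$ and $\eta=\beta^2r^2/(16L^2)$. Let $B=B_0L/\rho$. The constant $d$ is taken large enough for the requirements below. We may assume $n\ge(p+1)^d$, so that $p/n^2\le\epsilon$.

*List size and running time.* Give the initial weight vector the index set $\{1,\dots,n\}$. Let a filter step keep the index set, and let a split divide it into inner and outer cases. Both parts of a split have weight at least $\beta$, so they have at least $\beta n$ indices. The final index sets are disjoint. Hence there are at most $J$ of them, and at most $J-1$ splits. Each filter step sets another weight to zero, so there are at most $n$ filter steps.

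For $d\ge4k$, the convex program in Step 2 has $O(n^2)$ unknown moments. By Cauchy–Schwarz, each is at most $M_0^k$ in absolute value. For an interior point, let $\Lambda$ be the average over the cube centered at 0 with half side $\rho/(4np)$, and let $\Lambda_i=\Lambda/2$. On this cube $|v^Ty_i-c|\le\rho/2$ for $i\in\mathcal I$. Expanding in products of Legendre polynomials shows that all constraint matrices have least eigenvalue at least $n^{-O(k)}$. So the feasible set contains a ball of radius $n^{-O(k)}$. The ellipsoid method then finds an exactly feasible point of the required accuracy in $n^{O(1)}$ operations (Grötschel, Lovász and Schrijver 1988). Equivariance holds by construction.

*Properties of the clean sample.* Write $x_i=\mu+\Sigma^{1/2}Z_i$ with $Z_i=R_iz_i$. With the stated probability,
$$n^{-1}\textstyle\sum_iZ_iZ_i^T\preceq2K^2I_p, \tag{15}$$
$$\Lambda\big(\|u\|^2\,n^{-1}\textstyle\sum_iq(u^TZ_i-c)\big)\le2\eta\quad\text{for all $M$-bounded }\Lambda, \tag{16}$$
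and the analogue of (16) holds for $q'$, $M'$ and $\eta'$. When $K>1$, both applications of Theorem 3 above are to be made with the bounds $K^2M'$ and $K^2M$ in place of $M'$ and $M$.

To prove this, condition on $R$ and apply (2) with $Ru$ in place of $u$. Since $1\le R\le K$, the population version of the left side of (16) is at most $\eta$. Let $m\ge2$ bound the degrees of $q$ and $q'$. An $M$-bounded functional is at most $M^{j/2}$ in absolute value on each monomial of degree $j$. So (15) and both versions of (16) hold if every sample moment of $Z$ of order at most $m$ is within $c_1(p+1)^{-m-1}$ of its expectation, where $c_1>0$ depends only on $\alpha$ and $K$. There are at most $(p+1)^m$ such moments. Each has variance $O(1/n)$ uniformly in $p$, by Hölder's inequality and Theorem 1. Chebyshev's inequality bounds the failure probability by $O((p+1)^{3m+2}/n)$, which is at most $(p+1)^d/n$ for large $d$. The rest of the proof is deterministic.

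For $\|u\|=1$ and any $c$, at most $\epsilon n/24$ indices satisfy $|u^TZ_i-c|\le\rho'$. For $|c|\le c_0$ this follows from the primed version of (16), using evaluation at $(u,c)$. For $|c|>c_0$ it follows from (15).

For nonzero positive semidefinite $W$, put $\tau_W^2=\operatorname{tr}(W\Sigma)$. We claim that
$$\text{a $W$-ball of radius }\kappa\tau_W\text{ contains at most }\epsilon n\text{ of the }x_i. \tag{17}$$
Let $y$ be its center and let $v\sim N_p(0,W)$. The variable $v^T\Sigma v$ has mean $\tau_W^2$ and second moment at most $3\tau_W^4$. So it exceeds $\tau_W^2/2$ with probability at least $1/12$. If $x_i$ is in the ball, then $|v^T(x_i-y)|\le5\kappa\tau_W$ with probability at least $24/25$. Both events occur with probability above $1/24$, and then $|v^T(x_i-y)|\le\rho'(v^T\Sigma v)^{1/2}$. For each $v\ne0$ the last inequality holds for at most $\epsilon n/24$ indices. Taking expectations proves (17).

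By (15), $n^{-1}\sum_i\|x_i-\mu\|_W^2\le2K^2\tau_W^2$. Therefore
$$\|x_i-\mu\|_W\le L\tau_W\quad\text{for all but at most }\epsilon n\text{ indices}. \tag{18}$$
Suppose that a $W$-ball with center $y$ and radius $t$ contains more than $\epsilon n$ of the $x_i$. Then it contains one that satisfies the inequality in (18). By (17) and the triangle inequality,
$$\tau_W<t/\kappa,\qquad\|y-\mu\|_W\le(1+L/\kappa)t,\qquad n^{-1}\textstyle\sum_i\|x_i-y\|_W^2\le\lambda^2t^2. \tag{19}$$
Moreover the concentric ball of radius $\lambda t$ contains all but at most $\epsilon n$ of the $x_i$.

*One branch keeps the clean cases.* Let $G=\{i:y_i=x_i\}$, and call $w$ *good* if $w(G)\ge\beta+2\epsilon$. Let $w$ be good and $v\ne0$. By Markov's inequality, the cases with $[v^T(y_i-T)]^2>v^TCv/\beta$ have weight at most $\beta$. So (19) applies with $W=vv^T$, $y=T$ and $t^2=v^TCv/\beta$. It follows that
$$\Sigma\preceq B_0^2C\quad\text{and}\quad D(\mu;T,C)\le B_0. \tag{20}$$
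In particular, a good $w$ is never discarded.

Suppose that a good $w$ is split. If the inner cases of $G$ have weight at most $2\epsilon$, follow the outer branch. Otherwise the ball of radius $\lambda^jr$ contains more than $\epsilon n$ of the $x_i$. Then at most $\epsilon n$ cases of $G$ are outer, and we follow the inner branch. Either way $w(G)$ falls by at most $2\epsilon$.

Suppose that a good $w$ is filtered. The outer weight is below $\beta$, so the inner ball contains more than $\epsilon n$ of the $x_i$. Its radius is at most $\lambda^Nr$. By (19),
$$n^{-1}\textstyle\sum_{i\in G}w_id_i^2\le\lambda^{2N+2}r^2=\epsilon\beta.$$
On the other hand $n^{-1}\sum_iw_id_i^2\ge\beta\operatorname{tr}(WC)=\beta$. So at most a fraction $\epsilon$ of the weight removed comes from $G$.

Along the chosen branch, $G$ therefore loses at most $2\epsilon(J-1)+\epsilon$ in total. Since $\alpha-(2J-1)\epsilon=\beta+2\epsilon$, induction shows that every weight vector on the branch is good. The branch thus ends by returning a pair that satisfies (20).

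*The returned pair is accurate.* Work in the coordinates of Step 1 for the last weight vector on this branch. Then $x_i=\mu+UZ_i$ for a matrix $U$ with $UU^T=\Sigma$. By (20), $\Sigma\preceq B_0^2I_p$ and $\|\mu\|\le B_0$. Suppose that some unit vector $v_0$ has $v_0^T\Sigma v_0\le(\rho/L)^2$. We show that Step 3 would then have found a ball.

By Markov's inequality, the cases outside $\mathcal I$ have weight at most $p/n^2\le\epsilon$. So by (18), the set
$$S=\{i\in G\cap\mathcal I:|v_0^T(x_i-\mu)|\le\rho\}$$
has weight at least $\beta$. Let $\Lambda$ be evaluation at $(v_0,v_0^T\mu)$, let $\Lambda_i=\Lambda$ for $i\in S$, and let $\Lambda_i=0$ otherwise. This point is feasible in Step 2, and its vector $\pi$ is the indicator $1_S$.

Write $\langle a,b\rangle=n^{-1}\sum_{i\in\mathcal I}w_ia_ib_i$, and let $\pi^*$ come from an exact minimizer. The feasible vectors form a convex set, so $\langle\beta1-\pi^*,1_S-\pi^*\rangle\le0$. Since $x(\beta-x)\le\beta^2/4$,
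$$\langle\pi^*,1_S\rangle\ge\beta\,w(S)-\beta^2/4\ge3\beta^2/4.$$
From now on, $\Lambda$, $\Lambda_i$ and $\pi$ refer to the computed solution. By convexity, $\langle\pi-\pi^*,\pi-\pi^*\rangle$ is at most the optimization error $\beta^4/16$. Hence
$$\langle\pi,1_S\rangle\ge\beta^2/2. \tag{21}$$

By the Markov–Lukács theorem, $q(x)-1=g_0(x)+(\rho^2-x^2)g_1(x)$, where $g_0$ and $g_1$ are sums of squares and both terms have degree at most $\deg q$. So (3) and the positivity of $\Lambda_i$ and $\Lambda-\Lambda_i$ give
$$\Lambda_i(v^T\Sigma v)\le\Lambda\big(v^T\Sigma v\;q(v^Tx_i-c)\big)\qquad(i\in S).$$
Put $u=U^Tv$ and $c'=c-v^T\mu$. Then $v^T\Sigma v=\|u\|^2$ and $v^Tx_i-c=u^TZ_i-c'$. Also $\|u\|^2+c'^2\trianglelefteq2M_0(\|v\|^2+c^2)$, so $\Lambda$ induces an $M$-bounded functional in $(u,c')$. Every term in (16) is nonnegative, and therefore
$$n^{-1}\textstyle\sum_{i\in S}w_i\Lambda_i(v^T\Sigma v)\le2\eta.$$
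Comparing this with (21), some candidate $W$ has $\tau_W^2\le4\eta/\beta^2=r^2/(4L^2)$. By (18), the cases of $G$ with $\|x_i-\mu\|_W\le r/2$ have weight at least $\beta$. The $W$-ball of radius $r$ about any one of them contains them all. This contradicts termination in Step 3.

Hence $C\preceq(L/\rho)^2\Sigma$. Together with (20), this proves i).

For ii), note that $J=1$ and $\alpha-\epsilon>\beta>1/2$. At the first pass, every candidate satisfies $1=\operatorname{tr}(WC)\le2K^2\tau_W^2\le L^2\tau_W^2$. Hence $r\le1/\lambda<\kappa\tau_W$. By (17), every $W$-ball of radius $r$ has weight at most $\epsilon+1-\alpha<\beta$. So Step 3 returns the classical estimator. When no case is replaced, the covariance condition follows from (15). ∎

**Proof of Theorem 5.** Replace each $R_i$ by the nearest point of $[1,K]$. The resulting sample satisfies (L1). By Hoeffding's inequality, it differs from the clean sample in at most $\delta n/2$ cases, except with probability at most $e^{-n\delta^2/8}$. It then agrees with the observed data in at least $(1-\gamma-\delta/2)n=\alpha n$ cases. Theorem 4 i) gives i).

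By (1) and the triangle inequality,
$$\frac{D(y;\mu,\Sigma)-B}{B}\le D(y;T,C)\le B\,[D(y;\mu,\Sigma)+B],$$
which gives ii).

For iii), the sample covariance matrix converges to $E(R^2)\Sigma\preceq K^2\Sigma$. So Theorem 4 ii) applies with probability tending to one. The last claim follows from the central limit theorem. ∎
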